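# Private Pareto optimal agreements in multiparty negotiations: Optimal accuracy and an exponential communication barrier

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiparty negotiations; Decentralized methods; Differential privacy; Pareto optimal solutions; Communication complexity

## Abstract

Suppose that $n$ negotiators want an agreement on $m$ issues that is close to the Pareto frontier and reveals little about any one of them. We study this problem when the feasible set is public, the mediator is trusted, and the agreement must be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, in each negotiator's entire value function. For $\delta=0$ and strictly convex value functions on the unit ball, the smallest attainable distance to the frontier is $\exp(-\Theta(\epsilon n/m^2))$, up to a factor polynomial in $m$. Our main result is that such accuracy can require exponential communication. If $m\ge C\ln n$ and $\delta\le1/(1000n)$, no private protocol exchanging $T$ bits can guarantee a distance below $(n(T+1))^{-C\ln n}$, even for smooth strongly convex value functions with condition number 2. The condition on $m$ is sharp up to a factor of order $\ln\ln n$. For the same functions, $\epsilon=1$ and $m\le c\ln n/\ln\ln n$, we give a private protocol that reaches distance $\exp(-\sqrt n)$ with polynomially many bits when $n$ is large.

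## 1. Introduction

A decentralized negotiation method looks for a Pareto optimal solution (POS) without collecting the parties' value functions in one place. Such methods have been built from constraint proposals (Ehtamo et al., 1999), jointly improving directions (Ehtamo, Kettunen, & Hämäläinen, 2001) and weighted sums (Heiskanen, 1999). One reason for using them is that negotiators do not want their preferences known.

Lou and Wang (2016) made privacy an explicit design goal. In their method the negotiators mask their reports with a common random vector, and the mediator averages the reports with weights that it keeps secret. Their privacy argument is informal, and the common mask cancels when two reports are subtracted. The secret weights, however, point to a special feature of negotiation. Every weight vector produces an efficient outcome, so the freedom to choose the weights might protect the parties at almost no loss of efficiency.

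In this paper, we determine how far this idea can go when privacy means differential privacy (Dwork, McSherry, Nissim, & Smith, 2006). With prescribed equal weights, the minimizer cannot be located privately to better than order $1/(\epsilon n)$ (Bassily, Smith, & Thakurta, 2014). With free weights, a public feasible set and a trusted mediator, we obtain three results.

- **Free weights reduce the error exponentially.** For strictly convex value functions on the unit ball and $\delta=0$, the optimal distance to the frontier is $\exp(-\Theta(\epsilon n/m^2))$, up to a polynomial factor in $m$ (Theorem 3.1).
- **With many issues, this gain needs exponential communication.** Let $m\ge C\ln n$ and $\delta\le1/(1000n)$, and consider smooth strongly convex functions with condition number 2. Distance $\alpha$ then requires at least $n^{-1}\alpha^{-1/(C\ln n)}-1$ bits, and no amount of communication gives $\alpha<\exp(-Cn\ln^2n)$ (Theorem 4.1). Without privacy, $O(m\ln(m/\alpha))$ bits suffice, since one negotiator can announce its ideal point.
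- **With few issues, both obstacles disappear.** For smooth strongly convex functions with condition number $\kappa$, it suffices to have $(2m\kappa)^{O(m)}\ln(2/\alpha)/\epsilon$ negotiators, and the communication is polylogarithmic in $1/\alpha$. For $\delta>0$ the required number of negotiators grows nearly linearly in the iterated logarithm $\log^*(1/\alpha)$ (Theorem 5.1).

The closest earlier work concerns finding a point in a convex hull privately. This is our problem for the functions $\frac12|x-a_i|^2$ (Beimel, Moran, Nissim, & Stemmer, 2019; Bun, Nissim, Stemmer, & Vadhan, 2015; Kaplan, Sharir, & Stemmer, 2020; Nissim, Tsfadia, & Yan, 2026). There each party can simply send its ideal point, and for $\delta>0$ the number of parties needed is polynomial in $m$, $\ln(1/\delta)$ and $\log^*(1/\alpha)$. Theorem 4.1 shows that neither low communication nor such a bound extends to well-conditioned convex functions. Afzali, Ashtiani, and Smith (2026) privately find a point in the convex hull of the solutions of subproblems. That does not give a point near the frontier, which is usually not convex.

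Conflicts between privacy and Pareto efficiency are known for barter exchange (Kannan, Morgenstern, Rogers, & Roth, 2015) and for voting over finitely many alternatives (Li, Liu, Xia, Cao, & Wang, 2023). Menart and Nikolov (2025) prove polynomial lower bounds on gradient queries for privately minimizing a sum. Our communication bound is exponential, allows arbitrary messages and local computation, and requires privacy only of the final agreement.

Section 2 formulates the problem. Section 3 finds the optimal accuracy, and Sections 4 and 5 treat many and few issues, respectively. Section 6 gives two examples and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on multiparty negotiations

We consider the problem

$$\text{minimize }\ (f_1(x),\dots,f_n(x))\quad\text{subject to }\ x\in X,$$

where $X\subset\mathbb R^m$ is compact and convex with nonempty interior, and the value functions $f_i$ are continuous and convex. We write $\mathcal X_E$ for the Pareto frontier, $\Delta_n$ for the unit simplex, $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, which may change between statements.

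For nonempty $I\subseteq[n]$, let $\mathcal W(I)$ be the set of $x\in X$ such that no $y\in X$ has $f_i(y)<f_i(x)$ for all $i\in I$. Put $\mathcal W(\emptyset)=\emptyset$. These weak Pareto sets are closed and increase with $I$. For strictly convex functions, $\mathcal W([n])=\mathcal X_E$, and this set consists of the minimizers of $\sum_i\omega_if_i$ for $\omega\in\Delta_n$ (see Lou & Wang, 2016, Lemma 2.1).

Let $\mathcal F_\kappa$ be the class of 1-strongly convex functions on $\mathbb R^m$ with $\kappa$-Lipschitz gradient and $|\nabla f(0)|\le1$. With this class we always take $X$ to be the unit ball. The class is closed under convex combinations, and each member attains its global minimum in $X$. Applying strong convexity and smoothness to the weighted sums gives

$$\operatorname{dist}(x,\mathcal X_E)\le\min_{\omega\in\Delta_n}\Big|\sum_i\omega_i\nabla f_i(x)\Big|\le\kappa\operatorname{dist}(x,\mathcal X_E).\tag{1}$$

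### 2.2. Problem formulation

We make two assumptions.

- *The set $X$ is public, and only negotiator $i$ knows $f_i$.*
- *All parties follow the protocol, and the mediator is trusted. Privacy is required of the announced agreement.*

A *rule* is a randomized map from profiles $(f_1,\dots,f_n)$ to points $x\in\mathbb R^m$. It is *$(\epsilon,\delta)$-private* if

$$\Pr[x\in A]\le \mathrm e^\epsilon\Pr[x'\in A]+\delta$$

for every Borel set $A$, whenever $x$ and $x'$ are its outputs on profiles differing in one function. Throughout, $0<\epsilon\le1$ unless another value is written. For profiles differing in $g$ functions, the inequality holds with parameters $(g\epsilon,g\mathrm e^{g\epsilon}\delta)$. This is called group privacy.

A rule has *accuracy* $\alpha$ on a class of functions if $\operatorname{dist}(x,\mathcal X_E)\le\alpha$ with probability at least $0.9$ on every profile from the class. A *protocol* computes a rule through binary messages between the mediator and the negotiators. Randomization and local computation are unrestricted. Its *cost* is the worst-case total number of bits sent.

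We ask two questions:

- What is the best accuracy of a private rule?
- When can high accuracy be reached by a protocol of small cost?

We seek a single agreement. The whole frontier cannot in general be represented privately, because it contains every negotiator's ideal point. Our lower bounds also apply to any private method that outputs a nonempty finite set of points near the frontier.

## 3. The optimal accuracy

The following rule is the exponential mechanism of McSherry and Talwar (2007). Its score counts deletions, as Tukey depth does in Beimel et al. (2019).

---

**Algorithm 1** Private POS generating rule.

**Input:** The profile and the parameters $\epsilon,\alpha$.
**Output:** A point of $X$.

1. For $x\in X$, let $q(x)=\min\{|I|:\operatorname{dist}(x,\mathcal W([n]\setminus I))>\alpha\}$.
2. Draw $x$ from the density on $X$ proportional to $\exp(\epsilon q(x)/2)$.

---

**Theorem 3.1.**

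(i) *Let $X$ have diameter $D$, and let $\alpha=10D\exp\big(-\frac{\epsilon n}{2m(m+1)}\big)$. For continuous convex value functions, Algorithm 1 is $(\epsilon,0)$-private, and its output is within $\alpha$ of $\mathcal W([n])$ with probability at least $0.9$. In particular, it has accuracy $\alpha$ on strictly convex functions.*

(ii) *If an $(\epsilon,0)$-private rule has accuracy $\alpha$ on the functions $\frac12|x-a|^2$ with $|a|\le1$, where $X$ is the unit ball, then*
$$\alpha\ge\tfrac1{40}m^{-3/2}\exp(-4\epsilon n/m^2).$$

The proof is in Appendix A.

On $\mathcal F_\kappa$, the rule yields a protocol of finite cost. By the Arzelà–Ascoli theorem, some finite subset of $\mathcal F_\kappa$ has gradients that are $\alpha$-dense, in the uniform norm on $X$, among those of the class. Each negotiator names a nearest member, and the mediator runs Algorithm 1 on the named functions. By (1), the accuracy is $2\alpha$. This protocol essentially hands the value functions to the mediator. The next section shows that a very large cost cannot be avoided.

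## 4. Negotiations with many issues

### 4.1. Relations with fixed point problems

Split the coordinates of $\mathbb R^m$ into $r$ blocks. A map $G:\mathbb R^m\to\mathbb R^m$ is *triangular* if its $j$-th block $G_j(y)$ depends only on $y_1,\dots,y_{j-1}$. If successive blocks of issues have very different scales, any bounded Lipschitz triangular map can be encoded in a well-conditioned convex function.

**Lemma 4.1.** *Let $M\ge\max\{m,100\}$, and write $y_j=M^{20j}x_j$. To every triangular $M$-Lipschitz map $G$ with $|G|\le M$ one can assign $f_G\in\mathcal F_2$ with the following property. If $x$ is within $M^{-30r}$ of the Pareto frontier of $f_{G^1},\dots,f_{G^n}$, then*

$$\Big|y-\sum_i\omega_iG^i(y)\Big|\le\frac1M\quad\text{for some }\omega\in\Delta_n.\tag{2}$$

The proof is in Appendix B.

Without privacy, (2) is easy to satisfy: fix $\omega$ and compute the blocks in order. We shall choose the maps so that the easy solutions single out an individual negotiator.

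Let $\mathbb D$ be the closed unit disc in $\mathbb C$, and let $k$ be an absolute constant, fixed in Appendix D. For $\Lambda\ge2$, a *$\Lambda$-pair* consists of $\Lambda$-Lipschitz maps

$$a:\mathbb C\to[0,1]^k,\qquad w:\mathbb C\times\mathbb R^k\to\mathbb D,$$

with $w(z,v)=z/|z|$ whenever $|z|\ge1/8$. A point $z$ *solves* the pair if $|w(z,a(z))|<1$. A solution exists because a disc does not retract onto its boundary. Splitting a fixed point problem into two composed maps follows Roughgarden and Weinstein (2016).

For $\nu\ge2$, let $L=O(\ln\nu)$ be the least integer with $(3/4)^{L/10}\le1/(1000\nu)$. Fix $\Lambda$-pairs $(a_\ell,w_\ell)$ for the *levels* $\ell\in[L]$. Independently for each of $\nu$ negotiators, draw the following data:

- independent uniform *types* $\tau_{i\ell}\in\{0,1,2,3\}$, $\ell\in[L]$;
- independently of the types, *copies* $w_{i\ell}$, with finitely many possible values, such that $(a_\ell,w_{i\ell})$ is a $\Lambda$-pair and
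$$\Pr[w_{i\ell}(z,v)\ne w_\ell(z,v)]\le\frac1{1000\nu L}\quad\text{for each fixed }(z,v).\tag{3}$$

**Lemma 4.2.** *Let $m=(4+k)L$. Negotiator $i$ can construct $f_i\in\mathcal F_2$ from its types, the maps $a_\ell$ with $\tau_{i\ell}=0$, and the maps $w_{i\ell}$ with $\tau_{i\ell}\ne0$, so that the following holds. There are maps $z_\ell:\mathbb R^m\to\mathbb C$, depending only on $L$ and $\Lambda$, such that if $x$ is the output of a $(2,0.015/\nu)$-private rule with accuracy $(2^L\Lambda)^{-CL}$ on $\mathcal F_2$, then*

$$\Pr[z_\ell(x)\text{ solves }(a_\ell,w_\ell)]\ge3/4$$

*for an independent uniform level $\ell$.*

The proof is in Appendix C, and its idea is as follows. At each level, the agreement either solves the pair or eliminates all negotiators of some type. Condition (2) forces some negotiator to survive every level. If many levels eliminate a type, the agreement reveals too much about the survivor's random types. A private agreement must therefore solve most of the pairs.

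### 4.2. The lower bounds

The following theorem is our main result. Its proof is in Appendix D.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\nu=\lceil\epsilon n\rceil\ge2$, $0\le\delta\le1/(1000n)$ and $m\ge C\ln\nu$.*

(i) *If an $(\epsilon,\delta)$-private protocol of cost $T$ has accuracy $\alpha$ on $\mathcal F_2$, then*
$$\ln(1/\alpha)\le C\ln\nu\cdot\ln\big(\nu(T+1)\big).$$

(ii) *If any $(\epsilon,\delta)$-private rule has accuracy $\alpha$ on $\mathcal F_2$, then*
$$\ln(1/\alpha)\le C\nu\ln^2\nu.$$

No privacy is demanded of the messages, so part (i) also applies when the mediator is only semi-honest, as in Lou and Wang (2016). When $m=\lceil C\ln\nu\rceil$, part (ii) shows that allowing $\delta>0$ improves the exponent of Theorem 3.1 by at most logarithmic factors.

## 5. Negotiations with few issues

In this section $f_i\in\mathcal F_\kappa$ and $0<\alpha\le1/2$. Put $K=\lceil10^4m\kappa\rceil$ and $s=K^{12}$.

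The protocol settles one direction at a time. It finds a point and a direction in which most small groups of negotiators disagree internally. Each such group can adjust its own hidden weights to cancel its gradient in that direction. The group then acts as a single negotiator in a problem with one issue fewer.

### 5.1. Delegates

A map $V$ is *$\sigma$-strongly monotone* if $\langle V(x)-V(y),x-y\rangle\ge\sigma|x-y|^2$. To keep messages finite, we replace $\nabla f_i$ by a map $V_i$, constructed in Appendix G. It is $\frac34$-strongly monotone and $(\kappa+\frac14)$-Lipschitz, and $|V_i-\nabla f_i|\le\alpha/2$.

Let $B=\{o+v:v\in E,\ |v|\le R\}$, where $E$ is a $d$-dimensional subspace. A *delegate* on $B$ is a map $V:B\to E$ such that:

- (D1) $V(x)\in\operatorname{conv}\{V_1(x),\dots,V_n(x)\}$ for all $x\in B$;
- (D2) $V$ is $(\frac12+\frac d{4m})$-strongly monotone and $(\kappa+\frac12-\frac d{4m})$-Lipschitz;
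- (D3) $|V(o)|\le R/8$.

Every $V_i$ is a delegate for $o=0$, $E=\mathbb R^m$ and $R=16$. Delegates are $\frac12$-strongly monotone and $2\kappa$-Lipschitz, and their convex combinations are delegates.

The map $x\mapsto P_B(x-V(x)/(8\kappa^2))$, where $P_B$ is the projection onto $B$, is a contraction with factor $(1-1/(16\kappa^2))^{1/2}$. Its fixed point $x$ satisfies $\langle V(x),o-x\rangle\ge0$. By (D2) and (D3), $|x-o|\le R/4$. Thus $x$ is relatively interior and $V(x)=0$.

**Lemma 5.1.** *Let $0<\rho\le R$, let $x_0\in B$ satisfy $|x_0-o|\le R/4$, and let $u\in E$ be a unit vector. Let $P$ be the orthogonal projection onto $E'=E\cap u^\perp$. Suppose two delegates $V^+,V^-$ satisfy*

$$\pm\langle V^\pm(x_0),u\rangle\ge\rho/K,\qquad|PV^\pm(x_0)|\le\rho/K^3.\tag{4}$$

*Put $B'=\{x_0+v:v\in E',\ |v|\le8\rho/K^3\}$. For each $y\in B'$, exactly one convex combination $V'(y)$ of $V^+(y)$ and $V^-(y)$ is orthogonal to $u$. The map $V'$ is a delegate on $B'$.*

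The proof is in Appendix E.

Suppose $R>\alpha$. The *scales* are $R,R/2,R/4,\dots,\rho_{\min}$, where $\rho_{\min}$ is the first of these numbers not exceeding $\alpha/K^2$. Let $a(V)\in B$ approximate the zero of $V$ within $\rho_{\min}/100$. It is computed by $O(\kappa^2\ln(K/\alpha))$ steps of the contraction.

A *proposal* at scale $\rho$ is a pair $(x_0,u)$. Here $x_0$ belongs to a fixed maximal $\rho/K^5$-separated subset of $\{x\in B:|x-o|\le R/4\}$, and $u$ belongs to a fixed maximal $K^{-6}$-separated subset of the unit sphere of $E$. A list of $s$ delegates *approves* $(x_0,u)$ if:

- (A1) $|a(V)-x_0|\le K\rho$ for some member $V$;
- (A2) either $\rho=\rho_{\min}$, or two convex combinations $V^\pm$ of the members satisfy (4).

By (A1) and a volume comparison, a list approves at most $J=s(3K^6)^{2m}$ proposals.

**Lemma 5.2.** *Let $V,\widetilde V$ be independent draws from a finitely supported distribution of delegates, and let $\rho$ be a scale. Suppose $\Pr[|a(V)-a(\widetilde V)|\le\rho]\ge1/4$. If $\rho>\rho_{\min}$, suppose also $\Pr[|a(V)-a(\widetilde V)|>\rho/2]\ge1/4$. Then some proposal is approved by a list of $s$ independent draws with probability at least $0.95$.*

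The proof is in Appendix F.

### 5.2. A private decentralized algorithm

We use three known tools. The first two are $(1,\delta)$-private in $q$ votes and fail with probability at most $\beta$.

- *Private median.* For votes in an ordered set of size $Z$, it returns a value with at least $q/3$ votes weakly on each side. For $\delta=0$ it needs $q\ge C\ln(Z/\beta)$ (McSherry & Talwar, 2007). For $\delta>0$ it needs $q\ge C\log^*Z\cdot\ln^2(\log^*Z/(\beta\delta))$. This follows by applying the interior point algorithm of Cohen, Lyu, Nelson, Sarlós, and Stemmer (2023) to the middle third of the votes.
- *Private approval voting.* If each voter approves at most $J$ of $Z$ proposals, it returns a proposal whose count is near the maximum. The loss is at most $C\ln(Z/\beta)$ for $\delta=0$, and at most $C\ln(Jq/(\beta\delta))$ for $\delta>0$ (Bun et al., 2015, Proposition 3.5 and Lemmas 3.6 and 3.8).
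- *Subsampling.* A $(1,\delta)$-private rule applied to $n'$ inputs drawn with replacement from $n\ge12n'/\epsilon$ inputs is $(\epsilon,\delta)$-private (Bun et al., 2015, Lemma 4.14).

Voting by disjoint groups follows Nissim, Raskhodnikova, and Smith (2007). Choosing a scale before a location follows Beimel, Nissim, and Stemmer (2013).

We define draws and panels recursively. A *draw* in dimension $m$ is $V_i$ for a uniformly random $i$. A *panel* in dimension $d$ takes $4s$ fresh draws and keeps the first $s$ that are not blank. If there are fewer than $s$, the panel is *incomplete* and approves nothing. Once a proposal has been chosen in dimension $d$, a draw in dimension $d-1$ is made from a fresh panel in dimension $d$. It is the delegate $V'$ of Lemma 5.1 if the panel approves, with $V^\pm$ selected by a fixed convention. Otherwise it is blank.

---

**Algorithm 2** Private decentralized POS generating algorithm.

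**Input:** $\alpha,\delta,\kappa$ and a number $q$ of voting panels.
**Initialization:** $o=0$, $E=\mathbb R^m$, $R=16$.
**Output:** An approximate POS.

**for** $d=m,m-1,\dots,1$ **do**

1. If $R\le\alpha$, output $o$ and stop.
2. Each of $q$ fresh panels names the least scale that is at least $|a(V)-a(\widetilde V)|$, where $V,\widetilde V$ are its first two members. An incomplete panel names $R$. Choose $\rho$ by the private median.
3. Choose $(x_0,u)$ by private approval voting among $q$ fresh panels. If no proposal is returned, output $0$ and stop.
4. If $\rho=\rho_{\min}$, output $x_0$ and stop. Otherwise replace $B$ by the ball $B'$ of Lemma 5.1.

**end for**

Output $o$.

---

**Theorem 5.1.** *Let $0<\alpha\le1/2$ and $0\le\delta\le1/2$. Put $\lambda=\log^*(1/\alpha)$ and*

$$\Psi=\ln(2/\alpha)\ \text{ if }\delta=0,\qquad\Psi=\lambda\ln^2(2\lambda/\delta)\ \text{ if }\delta>0.$$

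*There is an absolute constant $C$ such that, if $n\ge(2m\kappa)^{Cm}\Psi/\epsilon$, then Algorithm 2 with a suitable $q$ is $(\epsilon,\delta)$-private and has accuracy $\alpha$ on $\mathcal F_\kappa$. Its cost is at most $(2m\kappa)^{Cm}\Psi\ln^2(2/\alpha)$.*

The proof is in Appendix G.

For $m\le c\ln n/\ln\ln n$ and large $n$, we have $(4m)^{Cm}\le n^{1/4}$. Substitution in the three theorems then locates the change of behavior.

**Corollary 5.1.** *Consider the class $\mathcal F_2$, with $\epsilon=1$ and $n$ sufficiently large.*

(i) *If $m\le c\ln n/\ln\ln n$, some $(1,0)$-private protocol has accuracy $\exp(-\sqrt n)$ and cost at most $n^2$.*

(ii) *If $C\ln n\le m\le cn^{1/4}$, then $(1,0)$-private protocols with accuracy $\exp(-\sqrt n)$ exist, but each has cost at least $\exp(c\sqrt n/\ln n)$.*

(iii) *Let $\delta=n^{-2}$. If $m\le c\ln n/\ln\ln n$, every accuracy $\alpha$ with $\log^*(1/\alpha)\le\sqrt n$ is privately attainable. If $m\ge C\ln n$, no accuracy below $\exp(-Cn\ln^2n)$ is.*

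## 6. Examples

In both examples $\epsilon=1$, $n$ is large, and $m=\lceil C\ln n\rceil$ with the constant of Theorem 4.1.

**Example 6.1** (The cost of decentralization). On $\mathcal F_2$, a mediator who knows the value functions attains accuracy $\exp(-\Omega(n/\ln^2n))$ with $\delta=0$. A private protocol that matches this must exchange $\exp(\Omega(n/\ln^3n))$ bits. A private protocol of polynomial cost cannot do better than $\exp(-O(\ln^2n))$.

**Example 6.2** (Euclidean preferences). Let $f_i=\frac12|x-a_i|^2$ with $|a_i|\le1$, and let $\delta=n^{-2}$. The negotiators can send rounded ideal points, and the mediator can apply the algorithm of Beimel et al. (2019). This gives accuracy $\exp(-n^2)$ at polynomial cost. Once the Hessians may vary between $I$ and $2I$, Theorem 4.1(ii) rules out this accuracy at any cost.

## 7. Conclusion

Leaving the weights free allows a private agreement to lie exponentially close to the Pareto frontier. For well-conditioned value functions, whether this can be done with little communication depends on the number of issues. It can when $m\le c\ln n/\ln\ln n$, and it cannot when $m\ge C\ln n$, because privacy then forces the negotiators to solve fixed point problems.

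The factor $\ln\ln n$ between the two ranges remains open, as does an analogue of Theorem 5.1 for nonsmooth functions. Our positive results concern efficiency only and do not guarantee individual rationality or fairness. They also assume a trusted mediator. Secure computation (Goldreich, 1998) is the usual way to remove that assumption, and we have not analyzed its cost.

## Appendix A. Proof of Theorem 3.1

We first show (i). Suppose two profiles differ only in $f_i$, and $I$ attains $q(x)$ for one of them. Since $\mathcal W$ is increasing, $I\cup\{i\}$ is admissible for the other. Hence $q(x)$ changes by at most one. The unnormalized density and its integral each change by a factor of at most $\mathrm e^{\epsilon/2}$, which proves privacy.

For accuracy we may assume $\alpha<D$. Greenberg (1979) proved that, for continuous convex preferences on a compact convex subset of $\mathbb R^m$, there is a point $x^*$ such that no alternative is strictly preferred to $x^*$ by more than $mn/(m+1)$ individuals. Thus $x^*\in\mathcal W([n]\setminus I)$ whenever $|I|<n/(m+1)$.

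It follows that $q\ge n/(m+1)$ on the set $x^*+(\alpha/D)(X-x^*)$, which has relative volume $(\alpha/D)^m$ in $X$. Therefore

$$\Pr[q(x)=0]\le(D/\alpha)^m\exp\Big(-\frac{\epsilon n}{2(m+1)}\Big)=10^{-m}.$$

If $q(x)>0$, then $x$ is within $\alpha$ of $\mathcal W([n])$.

We next show (ii) by a packing argument in the style of Hardt and Talwar (2010). Let $r=\lfloor m/2\rfloor$ and $d=m-r$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^r$ and put $\mathbf e_0=0$. Draw $b_0,\dots,b_r$ independently and uniformly from the unit ball of $\mathbb R^d$. Divide the negotiators into $r+1$ possibly empty groups of size at most $2n/m+1$, and give group $j$ the ideal point $\frac12(\mathbf e_j,b_j)$. The frontier lies in the convex hull of these points.

Write the output as $\frac12(p,v)$, and put $p_0=1-\sum_{j\ge1}p_j$. On success, some weights $\omega$ satisfy $|p-\sum_j\omega_j\mathbf e_j|\le2\alpha$ and $|v-\sum_j\omega_jb_j|\le2\alpha$. Hence

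$$\Big|v-\sum_{j=0}^rp_jb_j\Big|\le2\alpha+4\alpha\sqrt r\le6\alpha\sqrt m.\tag{5}$$

Some index $j$ has $p_j\ge1/(r+1)\ge1/m$.

Fix $j$. Given the output and the other $b_l$, the event that (5) holds and $p_j\ge1/m$ confines $b_j$ to a ball of radius $6\alpha m^{3/2}$. If the inputs of group $j$ are replaced by a fixed function, the output becomes independent of $b_j$. The event then has probability at most $(6\alpha m^{3/2})^d$. Group privacy and a union bound give

$$0.9\le(r+1)\,\mathrm e^{\epsilon(2n/m+1)}(6\alpha m^{3/2})^d.$$

Since $r+1\le2^d$ and $d\ge\max\{1,m/2\}$, we obtain $6\alpha m^{3/2}\ge(0.45/\mathrm e)\exp(-4\epsilon n/m^2)$. □

## Appendix B. Proof of Lemma 4.1

Let $H$ be the convolution of $G$ with a centered Gaussian of covariance $M^{-8}I$. Then $H$ is triangular, $|H|\le M$ and $|H-G|\le M^{-2}$. Its first and second partial derivatives are bounded by $M^5$.

Put $\theta=M^{-20}$, so that $x_j=\theta^jy_j$. Let $\sigma(t)=M^3\sin(t/M^3)$ act coordinatewise, and define

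$$Q(x)=\sum_{j=1}^r\theta^{2j}\langle\sigma(y_j),H_j(y)\rangle,\qquad f_G(x)=\tfrac32\big(\tfrac12|x|^2-Q(x)\big).$$

The $j$-th term of $Q$ involves only blocks $1,\dots,j$. Since $H_j$ does not depend on $y_j$, its second derivatives within block $j$ form a diagonal matrix with entries bounded by $M\sup|\sigma''|=M^{-2}$. Each of its other second derivatives carries at least one factor $\theta$ and is bounded by $M^9\theta$. Hence $\|\nabla^2Q\|\le M^{-2}+M^{11}\theta\le1/3$, and $I\preceq\nabla^2f_G\preceq2I$.

Writing $\odot$ for the coordinatewise product, differentiation gives

$$\tfrac23\theta^{-j}\nabla_{x_j}f_G(x)=y_j-\sigma'(y_j)\odot H_j(y)-\xi_j.$$

The vector $\xi$ collects the contributions of later blocks, and $|\xi|\le M^{11}\theta^2\le M^{-3}$. In particular $|\nabla f_G(0)|\le1$, so $f_G\in\mathcal F_2$.

Now let $x$ be within $M^{-30r}$ of the frontier. By (1), some $\omega$ satisfies $|\sum_i\omega_i\nabla f_{G^i}(x)|\le2M^{-30r}$. With $\bar H=\sum_i\omega_iH^i(y)$, this gives

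$$|y-\sigma'(y)\odot\bar H|\le2M^{-3}.$$

Thus $|y|\le2M$, and every coordinate of $\sigma'(y)$ is within $2M^{-4}$ of one. It follows that $|y-\bar H|\le4M^{-3}$. Since $|H^i-G^i|\le M^{-2}$, we obtain (2). □

## Appendix C. Proof of Lemma 4.2

*Construction.* Level $\ell$ has two consecutive blocks, of dimensions $4$ and $k$. Given $y$, let $\mu_\ell=(\mu_{\ell0},\dots,\mu_{\ell3})$ and $\beta_\ell$ be these blocks with every coordinate clipped to $[0,1]$. Put $\gamma=16^{-L}$ and $\zeta=\exp(2\pi\mathrm i/3)$. Define the following functions of $y$:

$$S_\ell=\max\Big\{\gamma,\sum_{\tau=0}^3\mu_{\ell\tau}\Big\},\quad t_\ell=\frac{\mu_{\ell0}}{S_\ell},\quad z_\ell=\sum_{\tau=1}^3\frac{\mu_{\ell\tau}}{S_\ell}\zeta^\tau,\quad v_\ell=\frac{\beta_\ell}{\max\{\mu_{\ell0},\gamma/8\}}.$$

For a map $w$, define the *stakes*

$$\phi_\ell(0;w)=\big(t_\ell-\tfrac18\big)_+,\qquad\phi_\ell(\tau;w)=\tfrac12\Big(\tfrac25+\operatorname{Re}\big[\zeta^{-\tau}w(z_\ell,v_\ell)\big]\Big)_+,\quad\tau=1,2,3.$$

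They lie in $[0,1]$, and $\phi_\ell(0;w)$ does not depend on $w$. Put $p_{i0}=1$ and $p_{i\ell}=p_{i,\ell-1}\phi_\ell(\tau_{i\ell};w_{i\ell})$. The two blocks of $G^i$ at level $\ell$ are

$$p_{i,\ell-1}\,\mathbf e_{\tau_{i\ell}}\qquad\text{and}\qquad p_{i,\ell-1}\,\mathbf 1[\tau_{i\ell}=0]\,a_\ell(z_\ell),$$

where $\mathbf e_0,\dots,\mathbf e_3$ is the standard basis of $\mathbb R^4$.

The map $G^i$ is triangular, has coordinates in $[0,1]$, and is $O(L^2\Lambda/\gamma^2)$-Lipschitz. It uses only the data allowed in the lemma. Let $f_i=f_{G^i}$, applying Lemma 4.1 with $r=2L$ and $M=(2^L\Lambda)^{C_1}$ for a large constant $C_1$. Take $C=60C_1$, so that the output satisfies (2) with probability at least $0.9$.

Call $y$ *regular* if it satisfies (2) and $w_{i\ell}(z_\ell,v_\ell)=w_\ell(z_\ell,v_\ell)$ for all $i,\ell$. Call level $\ell$ *blocked* at $y$ if $\phi_\ell(\tau;w_\ell)=0$ for some $\tau$.

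*Step 1: at a regular point, some negotiator has $p_{iL}>0$.* With $\omega$ from (2), put

$$P_\ell=\sum_i\omega_ip_{i\ell},\qquad\bar\mu_{\ell\tau}=\sum_{i:\,\tau_{i\ell}=\tau}\omega_ip_{i,\ell-1}.$$

Clipping does not increase the errors in (2). Hence, in every coordinate,

$$|\mu_\ell-\bar\mu_\ell|\le1/M,\qquad|\beta_\ell-\bar\mu_{\ell0}a_\ell(z_\ell)|\le1/M.\tag{6}$$

We show by induction that $P_\ell\ge16^{-\ell}$, starting from $P_0=1$. If this holds for $\ell-1$, then $\sum_\tau\mu_{\ell\tau}\ge P_{\ell-1}-4/M\ge\gamma$, so this sum equals $S_\ell$. The boundary condition on $w_\ell$ implies $\operatorname{Re}[\bar z\,w_\ell(z,v)]\ge-1/8$ everywhere. Therefore

$$\sum_\tau\frac{\mu_{\ell\tau}}{S_\ell}\phi_\ell(\tau;w_\ell)\ge t_\ell\big(t_\ell-\tfrac18\big)_++\tfrac12\Big(\tfrac25(1-t_\ell)-\tfrac18\Big)_+\ge\tfrac1{15}.$$

For the last inequality, use the first term if $t_\ell\ge1/3$ and the second otherwise. By regularity and (6),

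$$P_\ell=\sum_\tau\bar\mu_{\ell\tau}\phi_\ell(\tau;w_\ell)\ge\frac{S_\ell}{15}-\frac4M\ge\frac{P_{\ell-1}}{15}-\frac5M\ge\frac{P_{\ell-1}}{16}.$$

In particular $P_L>0$.

*Step 2: at a regular point, every unblocked level is solved.* At such a level $t_\ell>1/8$, so $\mu_{\ell0}>\gamma/8$. By (6),

$$|v_\ell-a_\ell(z_\ell)|\le\frac{16\sqrt k}{\gamma M}\le\frac1{10\Lambda}.$$

Suppose $|w_\ell(z_\ell,a_\ell(z_\ell))|=1$. Then some $\tau\in\{1,2,3\}$ has $\operatorname{Re}[\zeta^{-\tau}w_\ell(z_\ell,a_\ell(z_\ell))]\le-1/2$. Hence $\operatorname{Re}[\zeta^{-\tau}w_\ell(z_\ell,v_\ell)]\le-2/5$, and the level is blocked, a contradiction.

*Step 3: privacy.* Let $\mathcal B_i$ be the event that one of the following holds at $y$:

- $w_{i\ell}(z_\ell,v_\ell)\ne w_\ell(z_\ell,v_\ell)$ for some $\ell$;
- at least $L/10$ levels are blocked, yet $\phi_\ell(\tau_{i\ell};w_\ell)>0$ for all $\ell$.

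For fixed $y$, its probability over the data of negotiator $i$ is at most

$$\frac1{1000\nu}+\Big(\frac34\Big)^{L/10}\le\frac{0.002}\nu.$$

Replacing $f_i$ by a fixed function makes the output independent of these data. Privacy therefore gives $\Pr[\mathcal B_i]\le(0.002\,\mathrm e^2+0.015)/\nu\le0.03/\nu$ for the actual output.

With probability at least $0.87$, condition (2) holds and no $\mathcal B_i$ occurs. The output is then regular. By Step 1, fewer than $L/10$ levels are blocked, and by Step 2 all the others are solved. Finally, $0.87\cdot0.9>3/4$. □

## Appendix D. Proof of Theorem 4.1

*Normalization.* Divide the negotiators into $\nu$ nonempty groups of size at most $g=\lceil n/\nu\rceil$, and give the members of each group the same function. Repeating functions does not change the frontier. Since $g\epsilon\le2$ and $g\le2n/\nu$, we obtain a $(2,0.015/\nu)$-private rule for $\nu$ negotiators, with the same accuracy and no greater cost.

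We may also assume $m=(4+k)L$. Indeed, we can add $\frac12|x'|^2$ in any further coordinates $x'$ and discard these coordinates from the output. Thus Lemma 4.2 applies whenever

$$\alpha\le(2^L\Lambda)^{-CL}.\tag{7}$$

It remains to construct pairs that are hard to solve. Encoding a hidden path in a vector field goes back to Hirsch, Papadimitriou, and Vavasis (1989); see Chen and Deng (2009) for general paths in the plane. Babichenko and Rubinstein (2017) combined such encodings with lifting theorems. We give an explicit version with the locality we need.

*Planar fields.* Let $N\ge10$ and $h=1/(16N)$. Consider the square grid with vertices $(u,v)$, placed at $h(u+\mathrm iv)$ for integers $0\le u,v<N$. Adjacent vertices are joined by directed edges in both directions. For a set $s$ of directed edges, the *charge* of a vertex is its indegree minus its outdegree, plus one at the origin. A *defect* is a vertex of nonzero charge. The charges sum to one, so a defect exists.

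We construct an $O(N)$-Lipschitz map $W_s:\mathbb C\to\mathbb D$ such that:

- (W1) $W_s(z)=z/|z|$ for $|z|\ge1/8$;
- (W2) $|W_s(z)|=1$ unless $z$ is within $h/4$ of a defect;
- (W3) $W_s(z)$ depends only on which edges within distance $h$ of $z$ belong to $s$.

Write $\operatorname{sgn}z=z/|z|$. For an edge $e$ from $p$ to $q$, choose an $O(N)$-Lipschitz cutoff $\chi_e$ with values in $[0,1]$, equal to one within $h/3$ of $e$ and to zero beyond $h/2$. Put

$$U_e(z)=\exp\Big(\mathrm i\,\chi_e(z)\operatorname{Arg}\frac{z-q}{z-p}\Big).$$

The principal argument is smooth off the segment $e$. Within $h/3$ of the segment, $U_e=\operatorname{sgn}(z-q)/\operatorname{sgn}(z-p)$. So $U_e$ extends continuously to $\mathbb C\setminus\{p,q\}$. Define

$$W_s(z)=\min\Big\{1,\frac4h\operatorname{dist}(z,\text{defects})\Big\}\cdot\operatorname{sgn}z\prod_{e\in s}U_e(z).$$

At each point only $O(1)$ factors differ from one. At distance at least $h/4$ from all vertices, each is locally $O(N)$-Lipschitz. Within $h/3$ of a vertex $p$ of charge $j$, the product $\operatorname{sgn}z\prod_{e\in s}U_e$ equals $\operatorname{sgn}(z-p)^j$ times an $O(N)$-Lipschitz function of modulus one. If $j=0$, there is no singularity. Otherwise the first factor removes it, because $|z|(\operatorname{sgn}z)^j$ is $O(1)$-Lipschitz for $|j|\le5$. This proves the Lipschitz bound, and (W1)–(W3) follow from the formula.

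*A random path.* Order $\{0,\dots,N-1\}$ uniformly at random with $0$ first. Call two consecutive elements $u,v$ a *link*. Route this link from $(u,u)$ along row $u$ to $(v,u)$, and then along column $v$ to $(v,v)$. Row $u$ is used only by the link out of $u$, and column $v$ only by the link into $v$. The routes are therefore edge-disjoint. Their union $s^*$ has a single defect, the diagonal vertex of the last element.

We use the following observation twice.

(∗) Suppose a set of links divides the $N$ elements into $t+1$ paths, where $t\ge1$. Conditional on these links being present, the $t$ paths not containing $0$ appear in uniform order. The last element is thus uniform among $t$ candidates.

*Proof of (i).* First consider finding a defect of $s^*$ by querying edges. A query can be answered by revealing one successor or one predecessor. Count the final answer as one more successor query. Until the last element is hit, the answers reveal only a set of links. By (∗), an algorithm with at most $N/10$ queries succeeds with probability at most $(N/10+1)/(0.9N-1)<1/2$. Finding a defect therefore has randomized query complexity $\Omega(N)$.

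We apply the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi (2021, Theorem 1.2), which builds on Göös, Pitassi, and Watson (2017). For the inner product it gives the following statement. Consider a search problem on $Z$ bits with randomized query complexity $Q$ at error $1/3$. Let each bit be $\langle A_e,B_e\rangle\bmod2$, where Alice holds $A_e\in\{0,1\}^b$, Bob holds $B_e\in\{0,1\}^b$, and $b=\lceil C\log Z\rceil$. Then public-coin protocols with error $1/4$ need $\Omega((Q-O(1))b)$ bits.

Write $s(A,B)$ for the resulting edge set. For large $N$, finding a defect of $s(A,B)$ needs $\Omega(N)$ bits, with $b=O(\ln N)$.

We now turn $(A,B)$ into a pair. Color the directed edges with an absolute constant number $k$ of colors, so that distinct edges of one color are more than $4h$ apart. Reading $A_e$ as an integer, define

$$a_A(z)_j=\sum_{e\text{ of color }j}\min\big\{1,(2-\operatorname{dist}(z,e)/h)_+\big\}\,2^{-b}A_e.$$

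This map is $O(N)$-Lipschitz and takes values in $[0,1]^k$. By (W3), $W_{s(A,B)}(z)\ne W_{s(A',B)}(z)$ implies $|a_A(z)-a_{A'}(z)|\ge2^{-b}$. Consequently,

$$|W_{s(A,B)}(z)-W_{s(A',B)}(z')|\le2^{b+1}|a_A(z)-a_{A'}(z')|+O(2^bN)|z-z'|.$$

For fixed $B$, the assignment $(z,a_A(z))\mapsto W_{s(A,B)}(z)$, over all $z$ and $A$, is thus well defined and $O(2^bN)$-Lipschitz. By (W1) and the Lipschitz bound on $W_s$, this remains true after assigning $z/|z|$ to every $(z,v)$ with $|z|\ge1/8$. Extend the assignment to $\mathbb C\times\mathbb R^k$ by Kirszbraun's theorem and project its values onto $\mathbb D$. Call the result $w_B$.

Then $(a_A,w_B)$ is a $\Lambda$-pair with $\Lambda=N^{O(1)}$. Alice knows $a_A$ and Bob knows $w_B$. By (W2), the grid vertex nearest to any solution is a defect of $s(A,B)$.

Suppose (7) holds, and let $(A,B)$ have an arbitrary distribution. Using public coins, Alice and Bob choose a uniform level $\ell$, all the types, and independent inputs from the same distribution for the other levels. They put their own pair at level $\ell$ and take all copies to be exact.

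Alice can construct the functions of the negotiators with $\tau_{i\ell}=0$, and Bob can construct the rest. Both simulate the mediator, and they forward the negotiators' messages to each other. This costs at most $T$ bits. Since $\ell$ is independent of the full list of pairs, Lemma 4.2 shows that they find a defect with probability at least $3/4$.

This holds for every input distribution, so the minimax theorem gives $T=\Omega(N)$. Taking $N$ to be a large constant multiple of $T+1$ yields a contradiction. Hence (7) fails for this $N$, and $\ln(1/\alpha)=O(L(L+\ln N))$. This proves (i).

*Proof of (ii).* Put $\eta=c/(\nu L)$ and $N=1+\lceil100\eta^{-\nu}\rceil$. Draw the random ordering. Each negotiator independently deletes each link with probability $\eta$. Let $s_i$ be the union of the routes it keeps. At every level take

$$a_\ell=0,\qquad w_\ell(z,v)=W_{s^*}(z),\qquad w_{i\ell}(z,v)=W_{s_i}(z).$$

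Here $\Lambda=O(N)$. By (W3), each value of $W_{s_i}$ depends on $O(1)$ links, so (3) holds for small $c$. If (7) holds, Lemma 4.2 applies for every fixed ordering. The output and a random level then identify the last element with probability at least $3/4$.

On the other hand, the output depends on the ordering only through the sets of retained links. All orderings containing these links give the sets the same likelihood. The number $t$ of links deleted by everyone is binomial with mean at least $100$, so $t\ge50$ with probability at least $0.96$ by Chebyshev's inequality. By (∗), any guess of the last element succeeds with probability at most $0.04+1/50$.

This contradiction shows that (7) fails. Hence $\ln(1/\alpha)=O(L(L+\ln N))=O(\nu\ln^2\nu)$. □

## Appendix E. Proof of Lemma 5.1

We have $B'\subset B$. On $B'$, the maps $V^\pm$ differ from their values at $x_0$ by at most $16\kappa\rho/K^3\le\rho/(2K)$. Hence $p=\langle V^+,u\rangle$ and $q=-\langle V^-,u\rangle$ are at least $\rho/(2K)$ there. The required combination is

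$$V'=tV^++(1-t)V^-,\qquad t=\frac q{p+q}.$$

It takes values in $E'$ and satisfies (D1). Condition (4) gives $|V'(x_0)|\le\rho/K^3$, which is (D3).

For $y,y'\in B'$,

$$|t(y)-t(y')|=\frac{|q(y)(p(y')-p(y))+p(y)(q(y)-q(y'))|}{(p+q)(y)\,(p+q)(y')}\le\frac{2\kappa K}\rho|y-y'|.$$

Also $|P(V^+-V^-)|\le34\kappa\rho/K^3$ on $B'$. Let $U=t(y)V^++(1-t(y))V^-$, with the coefficient frozen at $y$. Then $U$ is a delegate on $B$, and

$$V'(y)-V'(y')=P\big(U(y)-U(y')\big)+\big(t(y)-t(y')\big)P\big(V^+(y')-V^-(y')\big).$$

The last term has norm at most $68\kappa^2K^{-2}|y-y'|\le|y-y'|/(4m)$. Since $y-y'\in E'$, the monotonicity and Lipschitz constants each worsen by at most $1/(4m)$. This is (D2) in dimension $d-1$. □

## Appendix F. Proof of Lemma 5.2

By averaging, there is $x_1\in B$ with $\Pr[|a(V)-x_1|\le\rho]\ge1/4$. Call such delegates *near*. They satisfy $|V(x_1)|\le3\kappa\rho$. Give each delegate the weight

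$$w(V)=\min\{1,\ 3\kappa\rho/|V(x_1)|\}.$$

Then $\mathbb Ew\ge1/4$. The delegate $\mathbb E[wV]/\mathbb Ew$ has norm at most $12\kappa\rho$ at $x_1$. Its zero $x^*$ therefore satisfies $|x^*-x_1|\le24\kappa\rho$, as well as $|x^*-o|\le R/4$.

Choose a proposal point $x_0$ within $\rho/K^5$ of $x^*$. By Chebyshev's inequality, with probability at least $0.99$, at least $s/8$ of the draws are near. In that case (A1) holds. This completes the proof if $\rho=\rho_{\min}$.

Suppose $\rho>\rho_{\min}$, and put $Y=w(V)V(x^*)$. Then $\mathbb EY=0$ and $|Y|\le51\kappa^2\rho$. The second hypothesis implies $\Pr[|a(V)-x^*|>\rho/4]\ge1/8$. On this event,

$$|V(x^*)|\ge\rho/10,\qquad|V(x_1)|\le|V(x^*)|+48\kappa^2\rho\le481\kappa^2|V(x^*)|,$$

and hence $|Y|\ge\rho/(161\kappa)$. Some coordinate of $Y$ therefore has expected absolute value at least $\rho/(1288m\kappa)$. Let $\xi$ be the sign of that coordinate, and put

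$$b=\tfrac12\mathbb E[\xi Y]\in E,\qquad u^*=b/|b|.$$

Then $|b|\ge2\rho/K$ and $\mathbb E[(1\pm\xi/2)Y]=\pm b$.

For the draws $V^{(1)},\dots,V^{(s)}$, define

$$Z^\pm=\frac1s\sum_j\Big(1\pm\frac{\xi_j}2\Big)w_j,\qquad V^\pm=\frac1{sZ^\pm}\sum_j\Big(1\pm\frac{\xi_j}2\Big)w_jV^{(j)}.$$

The maps $V^\pm$ are convex combinations of the draws. When at least $s/8$ draws are near, $1/16\le Z^\pm\le3/2$. Moreover,

$$\mathbb E\,|Z^\pm V^\pm(x^*)\mp b|^2\le(77\kappa^2\rho)^2/s.$$

With probability at least $0.99$, both deviations are thus at most $\rho/K^4$.

On these events, $\pm\langle V^\pm(x^*),u^*\rangle\ge1.3\rho/K$. The components of $V^\pm(x^*)$ orthogonal to $u^*$ have norm at most $16\rho/K^4$, and $|V^\pm(x^*)|\le K^2\rho$. Choose a proposal direction $u$ within $K^{-6}$ of $u^*$. Replacing $(x^*,u^*)$ by $(x_0,u)$ changes the inner products and the orthogonal components by at most

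$$2\kappa\rho/K^5+2\rho/K^4\le3\rho/K^4.$$

Hence (4) holds. The proposal $(x_0,u)$ does not depend on the draws, and it is approved with probability at least $0.98$. □

## Appendix G. Proof of Theorem 5.1

*Finite messages.* Fix a cubic lattice of mesh $\alpha/K^4$. Let $g_i(x)$ be the gradient of $f_i$ at the lattice point nearest to $x$, rounded to the same lattice. Then $|g_i-\nabla f_i|\le\alpha/K^3$. Let $V_i(x)$ be the average of $g_i$ over the ball of radius $\alpha/K$ about $x$.

Averaging preserves the monotonicity and Lipschitz constants of $\nabla f_i$. The average over balls of radius $r$ of a map bounded by $\eta$ is $(m\eta/r)$-Lipschitz. So the rounding error changes these constants by at most $m/K^2\le1/4$. Also $|V_i-\nabla f_i|\le\kappa\alpha/K+\alpha/K^3\le\alpha/2$. For $|x|\le16$, the mediator can compute $V_i(x)$ exactly after an exchange of $K^{O(m)}\ln(2/\alpha)$ bits.

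*Choice of $q$.* Put $\beta=1/(40m)$. There are $O(\ln(K/\alpha))$ scales and $(K/\alpha)^{O(m)}$ proposals.

For each proposal, consider the set of panels that approve it. This set system has VC dimension at most $1+\log_2J$, because each of $t$ shattered panels approves at least $2^{t-1}$ proposals. The uniform convergence theorem says that $O(D+\ln(1/\beta))$ samples estimate all probabilities in a class of VC dimension $D$ to any fixed accuracy, with failure probability at most $\beta$.

We can therefore choose $q=K^{O(1)}\Psi$ so that, in each iteration, each of the following fails with probability at most $\beta$:

1. The empirical distribution function of the scale votes is within $0.05$ of the true one.
2. The private median succeeds.
3. All empirical approval frequencies are within $0.1$ of their probabilities.
4. The chosen proposal has frequency within $0.1$ of the largest.

With probability at least $0.9$, none of these ever fails.

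*Accuracy.* On this event, we show by induction that a fresh draw is nonblank with probability at least $1/2$. This holds in dimension $m$. If it holds in dimension $d$, a panel is complete with probability at least $0.99$. Conditional on completeness, its members are independent and identically distributed delegates.

By items 1 and 2, the vote of a complete panel lies weakly on each side of $\rho$ with probability at least $1/3-0.05-0.01>1/4$. This gives the hypotheses of Lemma 5.2. Some proposal is thus approved by a fresh panel with probability at least $0.94$. By items 3 and 4, the chosen one is approved with probability at least $0.64$. Lemma 5.1 completes the induction.

At the output $x$, some delegate satisfies $|V(x)|\le\alpha/2$. There are three cases.

- If the algorithm stops in Step 1, this follows from (D3).
- If it stops in Step 4, then (A1) gives $|V(x_0)|\le2\kappa(K+1)\rho_{\min}\le\alpha/2$ for a member of an approving panel.
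- If it reaches dimension zero, then $V(o)\in E=\{0\}$.

Now (D1), the bound $|V_i-\nabla f_i|\le\alpha/2$ and (1) give $\operatorname{dist}(x,\mathcal X_E)\le\alpha$.

*Privacy.* The algorithm uses at most $n'=2mq(4s)^m=K^{O(m)}\Psi$ samples of negotiators. Assign the sample positions to the voting panels in advance. A position affects the vote of one panel in one private selection. It affects later selections only through the result of that selection.

Condition on all earlier results, whose distribution does not depend on this position. The selection is $(1,\delta)$-private, and everything after it is post-processing. Hence the algorithm is $(1,\delta)$-private in the sampled functions. Since $n\ge12n'/\epsilon$ for large $C$, subsampling makes it $(\epsilon,\delta)$-private.

*Cost.* Evaluating a delegate at a point requires one evaluation of each underlying $V_i$ at that point. Each sample position belongs to at most one delegate in each dimension. Such a delegate is evaluated $O(\kappa^2\ln(K/\alpha))$ times to find $a(V)$. It is evaluated at most $J$ more times to test (A2), since only proposals satisfying (A1) need testing. The total cost is at most

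$$n'm\big(J+O(\kappa^2\ln(K/\alpha))\big)\,K^{O(m)}\ln(2/\alpha)\le(2m\kappa)^{Cm}\Psi\ln^2(2/\alpha).\qquad\square$$
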